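# Repeatable estimation under quadratic loss, with application to weighted size distributions

Claude

*Autonomous unpublished manuscript*

## Summary

An estimator is repeatable if two samples from one population give nearly the same answer, whether or not that population obeys the model. We ask how much accuracy this requirement costs. The setting is independent sampling from any dominated model, with a bounded parameter in a separable Hilbert space and quadratic loss. Let $R_m$ be the minimax risk from $m$ observations, and let $\bar R_n=\max_{0\le m\le n}(m+1)R_m/(n+1)$. We prove that any estimator can be replaced by another, using the same $n$ observations, whose risk is larger by at most $\varepsilon\bar R_n$ throughout the model, and whose variance is at most $C\log(e/\varepsilon)\bar R_n$ under every distribution with a density relative to the dominating measure. The constant $C$ is absolute, and the order of this bound cannot be improved in general. For ratios of linear functionals on convex models we prove that $\bar R_n\le CR_n$. This covers volume-weighted particle size distributions, observed in bins or through sections. The general result is an existence theorem; explicit estimators are given in two cases.

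*Some key words*: Convex model; Jackknife; Minimax risk; Particle size distribution; Repeatability; Reversible Markov chain.

## 1. Introduction

Suppose that particle diameters have distribution $F$, and that from $n$ independent observations we wish to estimate

$$T(F)=\left(\int w\,dF\right)^{-1}\int w\psi\,dF, \tag{1}$$

where $w$ is positive, increasing and unbounded, and $\psi$ is bounded. If $w(x)=x^3$ and $\psi$ is an indicator, this is a fraction of the total volume. A vector of indicators gives the volume histogram, and the function-valued choice $\psi(x)=I(x\le\cdot\,)$ gives the cumulative volume distribution.

Goldenshluger & Faraggi (2000) studied such proportions because the plug-in estimate $T(F_n)$, although asymptotically efficient, can change greatly between samples of the same material. They sought an estimator that keeps its efficiency and varies less. They proved that a shrinkage estimator is efficient, bounded its contamination bias, and gave numerical evidence of reduced variance.

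Their estimator does not guarantee repeatability. Let $\psi(x)=I(x\ge a)$, and put mass $1/2$ at a point below $a$, mass $1/2-1/n$ at $a$, and mass $1/n$ at a diameter of weight at least $n^2$. With probability tending to $e^{-1}$ the sample misses the large particles, and $T(F_n)$ is near a constant less than one. Otherwise $T(F_n)$ is near one. For a fixed shrinkage parameter the shrinkage factor tends to one in both cases, so the variance does not tend to zero.

Accuracy for (1) requires an assumption about particles too rare to be seen. Agreement between repeated samples need not require one, and a laboratory would like to promise it for every material. We therefore ask, for a general model, whether an estimator can be nearly optimal on the model and have variance of the order of the minimax risk outside it as well.

Several earlier results bear on this question. For Gaussian fixed-design regression over a convex class, Kur, Putterman & Rakhlin (2023) show that least squares has variance of at most minimax order, even under misspecification; its bias may be of larger order. Soloff, Barber & Willett (2024) show that bagging stabilises any bounded Hilbert-valued statistic on every dataset. Their bound involves the radius of the range rather than the risk, and making it small requires small subsamples. Chakraborty, Luo & Barber (2026) give general lower bounds for estimation under stability constraints, with matching or nearly matching estimators in four particular problems. A requirement imposed under all distributions also appears in the replicability of Impagliazzo et al. (2022), where two runs sharing a random seed must usually agree exactly.

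We give an upper bound that holds for every dominated model and every bounded Hilbert-valued parameter, and that depends only on the ordinary minimax risks. The sample size is unchanged and the constants do not depend on dimension. For ratios of linear functionals on convex models, including (1), the answer to the question is affirmative, with risk within a factor $1+\varepsilon$ of the exact minimax value.

The general theorem and its sharpness occupy § 2. Convex models and particle measurement are treated in § 3, and two explicit constructions in § 4. Limitations are discussed in § 5. The Appendix contains all proofs.

## 2. The cost of repeatability

### 2·1. *Setting*

Fix a $\sigma$-finite measure $\nu$ on a sample space $\mathscr X$, and let $\mathscr M$ be the set of all distributions having a $\nu$-density. If $\mathscr X$ is countable we take counting measure, so that $\mathscr M$ contains every distribution. The model is any family $\{P_\theta:\theta\in\Theta\}\subset\mathscr M$. The parameter $T$ is any bounded map from $\Theta$ to a separable real Hilbert space $\mathbb H$. Observations are independent and identically distributed, and $n\ge1$.

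For an estimator $S$, write

$$R(S,\theta)=E_\theta\|S-T(\theta)\|^2,\qquad \operatorname{var}_G(S)=E_G\|S-E_GS\|^2 .$$

The mean squared difference between estimates from two independent samples from $G$ is $2\operatorname{var}_G(S)$. Let $R_m=\inf_S\sup_\theta R(S,\theta)$, where $S$ uses $m$ observations and is constant when $m=0$. Put

$$\bar R_n=\max_{0\le m\le n}\frac{m+1}{n+1}\,R_m. \tag{2}$$

If $R_m\le c(m+1)^{-\beta}$ for $0\le m\le n$, with $\beta\le1$, then $\bar R_n\le c(n+1)^{-\beta}$. Thus (2) preserves bounds of the usual parametric and nonparametric orders.

For symmetric $S$ and $z\in\mathscr X^{n+1}$, define the jackknife sum of squares

$$J(S,z)=\sum_{i=1}^{n+1}\|S(z^{(i)})-\bar S\|^2,$$

where $z^{(i)}$ omits the $i$th entry and $\bar S$ is the average of the $S(z^{(i)})$. Its expectation under any $G$ is at least $\operatorname{var}_G(S)$ (Efron & Stein, 1981).

Throughout, $C$ denotes an absolute constant whose value may change.

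### 2·2. *Main result*

**Theorem 1.** *In the setting of § 2·1 the following statements hold.*

(i) *For every estimator $S^*$ based on $n$ observations and every $\varepsilon\in(0,1]$, there is an estimator $S$ based on $n$ observations such that*

$$R(S,\theta)\le R(S^*,\theta)+\varepsilon\bar R_n\qquad(\theta\in\Theta), \tag{3}$$

$$\operatorname{var}_G(S)\le C\log(e/\varepsilon)\,\bar R_n\qquad(G\in\mathscr M). \tag{4}$$

(ii) *If $\mathscr X$ is countable, there is a symmetric estimator $S$ based on $n$ observations with $R(S,\theta)\le C\bar R_n$ for all $\theta$ and $J(S,z)\le C\bar R_n$ for all $z\in\mathscr X^{n+1}$.*

Inequality (3) protects the whole risk function of $S^*$. For example, if $\bar R_n=O(n^{-1})$, letting $\varepsilon$ tend slowly to zero preserves any first-order risk bound satisfied by $S^*$. The largest variance over $\mathscr M$ then exceeds order $n^{-1}$ by an arbitrarily slowly growing factor. In the terminology of Chakraborty et al. (2026), part (ii) gives $\ell_2$-stability at level $C(\bar R_n/n)^{1/2}$ for every such problem on a countable sample space.

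The proof reduces the problem, by duality, to a prior on the model together with weights on arbitrary distributions. Drawing a sample and then a distribution from its posterior defines a reversible Markov chain, as in Eaton (1992). The weighted cost is bounded by half the mean squared change in $T$ between successive visits of this chain to the model. We control that change by estimators computed on subsamples, using one subsample size for each scale of change.

Duality between extension problems and Markov chains goes back to Ball (1992). The forward and backward martingales used below come from Lyons & Zheng (1988) and Naor et al. (2006). The idea of summing over scales without a logarithmic loss is taken from Ding, Lee & Peres (2013).

### 2·3. *Sharpness*

Both the factor $\bar R_n$ and the logarithm in (4) are needed, already for a model with two points.

**Proposition 1.** *Let $P_\theta=N(\theta dn^{-1/2},1)$ and $T(\theta)=\theta$, for $\theta=\pm1$. Let $\nu$ be Lebesgue measure, let $d$ exceed a sufficiently large absolute constant, and let $n\ge d^2$. Then $R_n\le2e^{-d^2/2}$ and $\bar R_n\le4/d^2$. Moreover:*

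(i) *every $S$ with maximum risk at most $1/4$ has $\sup_{G\in\mathscr M}\operatorname{var}_G(S)\ge1/(4d^2)\ge\bar R_n/16$;*

(ii) *if $S^*$ is the sign of the sample mean and $\varepsilon=e^{-d^2/2}$, every $S$ satisfying (3) has $\sup_{G\in\mathscr M}\operatorname{var}_G(S)\ge\log(e/\varepsilon)\bar R_n/768$.*

## 3. Convex models

### 3·1. *Ratios of linear functionals*

In Proposition 1 the minimax risk falls exponentially with the sample size. For a ratio of linear functionals on a convex model it cannot fall faster than the parametric rate, up to a constant, over any range of sample sizes.

**Theorem 2.** *In the setting of § 2·1, let $\Theta$ be convex and let $\theta\mapsto P_\theta$ be affine. Suppose that $T=A/B$, where $A:\Theta\to\mathbb H$ and $B:\Theta\to(0,\infty)$ are affine. Then $\bar R_n\le CR_n$ for all $n$. If $B\equiv1$, one may take $C=6$.*

The denominator need not be bounded above, bounded away from zero, or estimable. Combining the two theorems gives the following result.

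**Corollary 1.** *Under the conditions of Theorem 2, Theorem 1 holds with $R_n$ in place of $\bar R_n$. In particular, for every $\varepsilon\in(0,1]$ some estimator satisfies*

$$\sup_{\theta\in\Theta}R(S,\theta)\le(1+\varepsilon)R_n,\qquad \sup_{G\in\mathscr M}\operatorname{var}_G(S)\le C\log(e/\varepsilon)R_n .$$

The case $B\equiv1$ includes density estimation and deconvolution, under integrated squared error, over any convex class of densities bounded in $L_2$.

### 3·2. *Particle size measurement*

Suppose that a particle of diameter $x$ is selected with probability proportional to $b(x)>0$, and then gives a reading with distribution $K(x,\cdot)$. An observation has distribution

$$P_F=\left(\int b\,dF\right)^{-1}\int b(x)K(x,\cdot)\,dF(x).$$

Direct measurement has $b=1$. The planar and linear probes of spherical particles considered by Watson (1971) have $b(x)=x$ and $b(x)=x^2$ respectively.

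Let $F$ range over any convex class on which $\int b\,dF$ and $\int w\,dF$ are finite, and let $\psi$ be bounded, measurable and $\mathbb H$-valued. The distributions $d\theta=b\,dF/\int b\,dF$ again form a convex set. The distribution of an observation is affine in $\theta$, and (1) becomes

$$T=\left\{\int (w/b)\,d\theta\right\}^{-1}\int(w/b)\psi\,d\theta .$$

Corollary 1 therefore applies whenever the $P_F$ are dominated. This is automatic for planar and linear probes, whose readings have Lebesgue densities. It is also automatic when readings are grouped into bins, and then the variance bound holds under every distribution of the readings.

## 4. Explicit estimators

### 4·1. *Rates slower than parametric*

Let $0<\alpha<1/2$ and $n=2^k$. Suppose that $\|T\|\le c_0$ and that, for $j=1,\ldots,k$, an estimator $S_j^*$ based on $2^j$ observations has maximum risk at most $c_0^2\,4^{-\alpha j}$. Put

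$$q=2^{\alpha-1/2},\qquad \rho_j=c_02^{-\alpha j}/(1-q).$$

Start with $\hat S_0=0$. Given $2^{j+1}$ observations, let $\bar S_j$ be the average of $\hat S_j$ over the two halves of the sample. Define $\hat S_{j+1}$ as the projection of $S^*_{j+1}$ on to the ball with centre $\bar S_j$ and radius $\rho_j$. Each step resembles the limited translation rule of Efron & Morris (1971).

**Theorem 3.** *Under these assumptions, which do not include domination, every $\theta$ and every distribution $G$ satisfy*

$$R(\hat S_k,\theta)\le\frac{c_0^2n^{-2\alpha}}{(1-q)^2},\qquad \operatorname{var}_G(\hat S_k)\le\frac{2c_0^2n^{-2\alpha}}{(1-q)^4}.$$

The constants diverge as $\alpha\to1/2$, so this argument does not reach the parametric rate covered by Theorem 1.

### 4·2. *Directly measured particles*

Goldenshluger & Faraggi (2000) proved uniform asymptotic normality of the plug-in proportion, with the efficient variance, on

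$$\mathscr F_w(c,\gamma)=\left\{F:F(c)=0,\ \int w^3\,dF\le\gamma\right\}.$$

For this class it suffices to cap the weights, a device familiar from importance sampling (Ionides, 2008). Let $v_i=\min\{w(X_i),\zeta\}$, where $\zeta\in(0,\infty]$ is the largest value for which $\sum_i v_i^2\le2n\gamma^{2/3}$. Set

$$\hat T_n=\frac{\sum_i v_i\psi(X_i)}{\max\{\sum_i v_i,\ nw(c)/2\}}.$$

**Theorem 4.** *Let $\|\psi\|\le1$. For every distribution $G$ of the diameters,*

$$\operatorname{var}_G(\hat T_n)\le\frac{50\gamma^{2/3}}{n\,w(c)^2}.$$

*For every $F\in\mathscr F_w(c,\gamma)$, $\operatorname{pr}_F\{\hat T_n\ne T(F_n)\}\le4n^{-1/2}$.*

Thus $\hat T_n$ has the same limiting distribution as the plug-in estimator, uniformly on the class, and its variance is $O(n^{-1})$ uniformly over all materials.

## 5. Discussion

The functional (1) can be changed drastically by an arbitrarily small amount of mass at large diameters. The results above show that this sensitivity need not cause poor repeatability. They make no claim of accuracy outside the model, where a repeatable estimator may be badly biased.

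Theorem 1 is not constructive, its estimator depends on the model, and the proof gives a large constant. We have not studied the estimators of § 4 numerically. Domination is used to pass from finitely many constraints to a single measurable estimator. The Hilbert structure is used throughout, and we do not know whether Corollary 1 has an analogue for the supremum or total variation norm.

## Appendix

### *Proofs*

We may suppose that $T$ is not constant, so that $v=\bar R_n^{1/2}>0$. Let $\mathscr C$ be the set of symmetric estimators with values in a fixed closed ball containing $T(\Theta)$. Write $r_m(\pi)$ for the Bayes risk of a finitely supported prior $\pi$, given $m$ observations.

**Lemma A1.** *Consider a family of functions on $\mathscr C$, each equal to a constant plus one of $R(\cdot,\theta)$, $\operatorname{var}_G(\cdot)$ with $G\in\mathscr M$, or, for countable $\mathscr X$, $J(\cdot,z)$. If every finite convex combination of them is nonpositive somewhere on $\mathscr C$, then they are all nonpositive at a common point.*

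*Proof.* Replace $\nu$ by an equivalent probability measure. Then $\mathscr C$ is closed, bounded and convex in $L_2(\nu^n;\mathbb H)$, and hence weakly compact. Each function is convex and, by dominated convergence, norm continuous. It is therefore weakly lower semicontinuous. The theorem of Fan (1953) permits interchange of minimum and supremum for a function that is convex and lower semicontinuous on a compact convex set in its first argument and concave in its second. Apply it to the estimator and the mixing weights. □

In particular, a minimax estimator exists and $R_m=\sup_\pi r_m(\pi)$.

**Lemma A2.** *For each $j\ge1$ there is a bounded symmetric Hilbert-valued statistic $\Psi_j$ of $n$ observations such that:*

(a) *if $\|T(\theta)-T(\theta')\|\ge9\cdot2^jv$, then $\|E_\theta\Psi_j-E_{\theta'}\Psi_j\|\ge2^{j-1}$;*

(b) *$E_G\exp(\|\Psi_j-E_G\Psi_j\|^2/8)\le3$ for every $G$;*

(c) *$J(\Psi_j,z)\le2$ for every $z$.*

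*Proof.* Put $k=4^j$, $m=\lfloor n/k\rfloor$ and $r=9\cdot2^jv$. Since $(m+1)k\ge n+1$, we have $R_m\le kv^2$. Hence some estimator $S_m$ based on $m$ observations has maximum risk at most $(r/6)^2$.

The Gaussian kernel is positive definite on $\mathbb H$ (Schoenberg, 1938), so there is a map $\phi$ into the unit sphere of a Hilbert space with

$$\langle\phi(x),\phi(y)\rangle=\exp\{-\|x-y\|^2/(2r^2)\}.$$

The distance $\|\phi(x)-\phi(y)\|$ is at most $\|x-y\|/r$, and it exceeds $5/6$ when $\|x-y\|\ge r$. Let $\Psi_j$ be $2^j$ times the average of $\phi(S_m)$ over all ordered subsamples of size $m$. As $\|E_\theta\phi(S_m)-\phi\{T(\theta)\}\|\le1/6$, statement (a) follows. If $m=0$, then $\Psi_j$ is constant and (b) and (c) are trivial, so let $m\ge1$.

For (b), note that $\Psi_j-E_G\Psi_j$ is the average, over permutations of the sample, of

$$\xi=k^{-1/2}\sum_{l=1}^k(\phi_l-E\phi_l),$$

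where the $\phi_l$ are the values of $\phi(S_m)$ on $k$ disjoint blocks. We have $E\|\xi\|\le1$, and changing one block changes $\|\xi\|$ by at most $2k^{-1/2}$. The bounded differences inequality (Boucheron, Lugosi & Massart, 2013, Theorem 6.2) gives $\operatorname{pr}(\|\xi\|>1+x)\le e^{-x^2/2}$ for $x\ge0$. Thus $E\exp(\|\xi\|^2/8)\le2e^{1/4}<3$, and Jensen's inequality gives (b).

For (c), draw an ordered subsample of $m$ indices from $\{1,\ldots,n+1\}$. Let $\phi_*$ be the resulting value of $\phi(S_m)$ and let $\chi_i$ indicate that $i$ is drawn. With $p=m/(n+1)\le1/4$, the deviation of $\Psi_j(z^{(i)})$ from its average over $i$ is

$$-2^j(1-p)^{-1}E\{\phi_*(\chi_i-p)\}.$$

The covariance matrix of the $\chi_i$ has largest eigenvalue $(1-p)m/n$. Applying the Cauchy–Schwarz inequality to each coordinate of $\phi_*$ gives

$$\sum_i\|E\{\phi_*(\chi_i-p)\}\|^2\le(1-p)m/n.$$

Hence $J(\Psi_j,z)\le km/\{n(1-p)\}\le4/3$. This step is the bagging bound of Soloff et al. (2024). □

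**Lemma A3.** *Let $\pi$ be a finitely supported prior, and let $\mu_1,\ldots,\mu_k$ be positive numbers with sum $a$.*

(i) *For any $G_1,\ldots,G_k\in\mathscr M$, some $S\in\mathscr C$ satisfies*

$$\int R(S,\theta)\,d\pi+\sum_l\mu_l\operatorname{var}_{G_l}(S)\le r_n(\pi)+Ca\log(e+1/a)\,v^2 .$$

(ii) *For countable $\mathscr X$ and any $z_1,\ldots,z_k\in\mathscr X^{n+1}$, some $S\in\mathscr C$ satisfies*

$$\int R(S,\theta)\,d\pi+\sum_l\mu_lJ(S,z_l)\le C(1+a)v^2 .$$

*Proof. Step 1: the chain.* Put $N=1$ in case (i) and $N=n+1$ in case (ii). Take as states the disjoint union of $\mathscr S_0=\operatorname{supp}\pi$ and $\{1,\ldots,k\}$. Each state $s$ is given a weight $\omega_s$ and a symmetric density $p_s$ on $\mathscr X^n$. A state $\theta\in\mathscr S_0$ has weight $\pi(\theta)$ and distribution $P_\theta^n$. A state $l$ has weight $N\mu_l$. Its distribution is $G_l^n$ in case (i), and that of $n$ entries of $z_l$ drawn without replacement in case (ii). In either case the $l$th penalty equals $\omega_l\operatorname{var}_l(S)$.

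Let $p=\sum_s\omega_sp_s$ and draw $s_0$ from $\pi$. Given $s_{t-1}$, draw $Y_t$ from $p_{s_{t-1}}$, and then set $s_t=s$ with probability $\omega_sp_s(Y_t)/p(Y_t)$. The finite chain $(s_t)$ is reversible with respect to $\omega$, so its communicating classes are closed.

Let $\tau$ be the first $t\ge1$ with $s_t\in\mathscr S_0$. Since $\mathscr S_0$ has weight one, Kac's return-time formula says that $E\tau$ is the total weight of the classes meeting $\mathscr S_0$. This is at most $1+Na$. Writing $u=(\tau-1)/N$ and $\beta=\operatorname{pr}(\tau\ge2)$, we obtain

$$Eu\le a,\qquad\beta\le\min(1,Na). \tag{A1}$$

The excursion $(s_0,Y_1,s_1,\ldots,Y_\tau,s_\tau)$ has density

$$\prod_{t=0}^{\tau}\omega_{s_t}\prod_{t=1}^{\tau}\frac{p_{s_{t-1}}(y_t)p_{s_t}(y_t)}{p(y_t)},$$

so its distribution is unchanged by reversal.

*Step 2: the estimator.* On $\mathscr S_0$ let $h=T$. At any other state, let $h$ be the expected value of $T$ on first entering $\mathscr S_0$; on classes that miss $\mathscr S_0$, let $h$ be a fixed point of the ball. Define

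$$S(y)=\sum_s\omega_sp_s(y)h(s)/p(y),$$

using the same fixed point where $p(y)=0$. Then $S\in\mathscr C$. Also $E_sS$ is the expectation of $h$ after one step from $s$. It equals $h(s)$ outside $\mathscr S_0$ and $E\{T(s_\tau)\mid s_0=s\}$ on $\mathscr S_0$.

Put $D=\|T(s_0)-T(s_\tau)\|$. The left-hand side in the lemma is at most

$$\sum_s\omega_sE_s\|S-h(s)\|^2=\sum_s\omega_s\langle h(s),h(s)-E_sS\rangle=E\langle T(s_0),T(s_0)-T(s_\tau)\rangle=\tfrac12ED^2 .$$

The first equality holds because $S$ is a posterior mean, and the last because $s_\tau$ has distribution $\pi$. Furthermore,

$$\tfrac12E(D^2;\tau=1)=\frac12\int\sum_{s,s'\in\mathscr S_0}\frac{\omega_sp_s\,\omega_{s'}p_{s'}}{p}\,\|T(s)-T(s')\|^2\,d\nu^n\le r_n(\pi). \tag{A2}$$

Indeed, replacing $p$ by the smaller function $\sum_{s\in\mathscr S_0}\omega_sp_s$ turns the middle expression into $r_n(\pi)$.

*Step 3: longer excursions.* Splitting the range of $D$ dyadically gives

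$$E(D^2;\tau\ge2)\le324v^2\Big\{\beta+\sum_{j\ge1}4^j\operatorname{pr}(D\ge9\cdot2^jv,\ \tau\ge2)\Big\}. \tag{A3}$$

Fix $j$, and put $g(s)=E_s\Psi_j$ and $\xi_t=\Psi_j(Y_t)-g(s_{t-1})$. Let

$$Z=\sum_{t=1}^\tau\xi_t,\qquad Z'=\sum_{t=1}^\tau\{\Psi_j(Y_t)-g(s_t)\}.$$

Then $Z-Z'=g(s_\tau)-g(s_0)$, and reversal shows that $(Z,\tau)$ and $(Z',\tau)$ have the same distribution. By Lemma A2(a), if $D\ge9\cdot2^jv$ then one of $\|Z\|$ and $\|Z'\|$ is at least $2^{j-2}$. With $W_t=\sum_{i=2}^t\xi_i$ and $W_1=0$, the $j$th probability in (A3) is therefore at most

$$2\operatorname{pr}(\|\xi_1\|\ge2^{j-3},\ \tau\ge2)+2\operatorname{pr}(\|W_\tau\|\ge2^{j-3}). \tag{A4}$$

By Lemma A2(b), the first probability is at most $\min\{\beta,3\exp(-4^j/512)\}$. Its sum over $j$ with weights $4^j$ is at most $C\beta\log(e/\beta)$, interpreted as zero if $\beta=0$.

For the second, observe that $s_{t-1}\notin\mathscr S_0$ when $2\le t\le\tau$. Given the history up to $s_{t-1}$, the increment $\xi_t$ then has mean zero, and the second and fourth moments of its norm are at most $C/N$. This follows from Lemma A2(b) in case (i) and from Lemma A2(c) in case (ii). For any fixed $x$ and centred $\xi$, expansion gives

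$$E\|x+\xi\|^4\le\|x\|^4+8\|x\|^2E\|\xi\|^2+3E\|\xi\|^4 .$$

Apply this up to the bounded stopping time $\sigma=\min(\tau,1+4^jN)$. Writing $u_j=\min(u,4^j)=(\sigma-1)/N$, we get

$$E\|W_\sigma\|^4\le\frac CN\,E\sum_{t=2}^\sigma(\|W_{t-1}\|^2+1)\le CE\{u_j(\|W_\sigma\|^2+1)\}.$$

The second inequality holds because $\|W_{\min(t,\sigma)}\|^2$ is a submartingale and the event $\{t\le\sigma\}$ is determined at time $t-1$. Since $Cu_j\|W_\sigma\|^2\le(\|W_\sigma\|^4+C^2u_j^2)/2$, it follows that $E\|W_\sigma\|^4\le CE(u_j^2+u)$.

Also $\operatorname{pr}(\sigma\ne\tau)=\operatorname{pr}(u>4^j)\le16^{-j}Eu_j^2$. The second probability in (A4) is thus at most $C16^{-j}E(u_j^2+u)$. As $\sum_j4^{-j}u_j^2\le3u$, its sum with weights $4^j$ is at most $CEu\le Ca$. Consequently

$$E(D^2;\tau\ge2)\le Cv^2\{\beta\log(e/\beta)+a\}.$$

Together with (A1), (A2) and $r_n(\pi)\le v^2$, this proves both statements. □

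*Proof of Theorem 1.* Project $S^*$ on to the ball, which does not increase its risk. Let $C_1$ be the constant in Lemma A3(i). For $\eta\in(0,1]$ put $\ell=\log(e+1/\eta)$, so that $a\log(e+1/a)\le(\eta+a)\ell$ for all $a>0$. Consider the functions

$$R(S,\theta)-R(S^*,\theta)-C_1\eta\ell v^2\quad(\theta\in\Theta),\qquad \operatorname{var}_G(S)-C_1\ell v^2\quad(G\in\mathscr M).$$

A convex combination involving only the first kind is nonpositive at a Bayes estimator. One involving only the second kind is nonpositive at a constant. Any other combination can be rescaled so that the weights of the first kind form a prior $\pi$. It is then nonpositive at the estimator of Lemma A3(i), because $r_n(\pi)\le\int R(S^*,\theta)\,d\pi$.

Lemma A1 now provides an estimator at which all these functions are nonpositive. Take $\eta$ to be a sufficiently small absolute multiple of $\varepsilon^2$. Then $C_1\eta\ell\le\varepsilon$ and $\ell\le C\log(e/\varepsilon)$, proving (i). Part (ii) follows in the same way from Lemma A3(ii), using the functions $R(S,\theta)-Cv^2$ and $J(S,z)-Cv^2$. □

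*Proof of Proposition 1.* The sign estimator gives $R_m\le2\exp\{-d^2m/(2n)\}$, whence $\bar R_n\le2/n+4/(ed^2)\le4/d^2$.

Let $s^2=\sup_G\operatorname{var}_G(S)$, which we may assume finite, and let $g(t)$ be the mean of $S$ when sampling from $N(tn^{-1/2},1)$. The Cramér–Rao inequality gives $|g'|\le s$. If the maximum risk is at most $1/4$, then $g(d)\ge1/2$ and $g(-d)\le-1/2$. Hence $s\ge1/(2d)$, proving (i).

In (ii) the maximum risk is at most $3e^{-d^2/2}\le1/4$. Suppose that $s\le1/16$. There is a $t_0\in(-d,d)$ with $g(t_0)=0$, and by symmetry we may take $t_0\ge0$. Then $t_1=t_0+4$ lies in $[4,d]$ and $g(t_1)\le1/4$. By Chebyshev's inequality, the event $\{S\le1/2\}$ has probability at least $1/2$ at $t_1$. By the Neyman–Pearson lemma, its probability at $d$ is at least $\Phi(4-d)$, where $\Phi$ is the standard normal distribution function. The risk at $\theta=1$ is therefore at least $\Phi(4-d)/4$, which exceeds $3e^{-d^2/2}$ for large $d$. This contradiction shows that $s^2>1/256$, while $\log(e/\varepsilon)\bar R_n\le3$. □

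*Proof of Theorem 2. Step 1: affine parameters.* Let $B\equiv1$ and $m\le n$, and put $k=\lceil2(n+1)/(m+1)\rceil$. Draw $\theta_1,\ldots,\theta_k$ independently from a finitely supported prior $\pi$, and let $\theta$ be their average. An observation from $P_\theta$ is obtained by choosing a uniform label $l$ and sampling from $P_{\theta_l}$.

Revealing the labels can only reduce the Bayes risk, and it leaves the $\theta_l$ independent given the data. If $N_1$ counts the labels equal to one, Markov's inequality gives $\operatorname{pr}(N_1\le m)\ge1/2$. Hence

$$R_n\ge k^{-1}E\,r_{N_1}(\pi)\ge\frac{r_m(\pi)}{2k}\ge\frac{m+1}{6(n+1)}\,r_m(\pi).$$

Taking the supremum over $\pi$ gives $\bar R_n\le6R_n$.

*Step 2: reductions.* Since $R_m=\sup_\pi r_m(\pi)$, we may assume that $\Theta$ is the convex hull of a finite set. Let $\theta_0$ minimise $B$. Rescale $A$ and $B$ together, and translate $T$, so that $B(\theta_0)=1$ and $T(\theta_0)=0$. Put

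$$D=\max_\Theta\|T\|,\quad L=(A,DB),\quad\Theta_0=\{B\le2\},\quad\theta^\lambda=\lambda\theta+(1-\lambda)\theta_0,\quad\Lambda=(n+1)R_n.$$

Primes will denote values at a second point $\theta'$. We have

$$A-A'=B(T-T')+(B-B')T',\qquad\text{so}\qquad B\|T-T'\|\le2^{1/2}\|L-L'\|. \tag{A5}$$

Estimators may be randomised, since averaging over the randomisation does not increase risk. We shall also use the following nearest-point rule. Suppose that two parameters satisfy $\|Q_1-Q_1'\|\le c\|Q_2-Q_2'\|+\delta$ for all pairs of points, and that $\hat Q_2$ has maximum risk $\rho$. Choose $\hat\theta$ nearly minimising $\|Q_2(\hat\theta)-\hat Q_2\|$ over a countable set whose image is dense in the range of $Q_2$. Then $Q_1(\hat\theta)$ has maximum risk at most $8c^2\rho+2\delta^2$, up to an arbitrarily small amount.

*Step 3: estimating $L$ on $\Theta_0$.* Choose $\theta_*$ with $\|T(\theta_*)\|=D$, and let $\theta_1=\theta_*^\lambda$ with $\lambda=1/B(\theta_*)$. Then $\theta_1\in\Theta_0$, $\|A(\theta_1)\|=D$ and $\|T(\theta_1)\|\ge D/2$. For $i=0,1$, write $T_i=T(\theta_i)$ and

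$$U_i(\theta)=T\{(\theta+\theta_i)/2\}=T_i+\beta_i(T-T_i),\qquad\beta_i=B/\{B+B(\theta_i)\}.$$

For $\theta,\theta'\in\Theta_0$,

$$U_i-U_i'=\beta_i'(T-T')+(\beta_i-\beta_i')(T-T_i),\qquad|\beta_i-\beta_i'|\ge|B-B'|/16 .$$

For at least one $i$ we have $\|T-T_i\|\ge D/4$, and then

$$D|B-B'|\le64(\|U_i-U_i'\|+\|T-T'\|).$$

With the identity in (A5), this gives $\|L-L'\|\le C\|Q-Q'\|$ on $\Theta_0$, where $Q=(T,U_0,U_1)$.

A sample from $P_{(\theta+\theta_i)/2}$ can be simulated from a sample from $P_\theta$, so $Q$ can be estimated with risk at most $3R_n$. By the nearest-point rule, $L$ has minimax risk at most $CR_n$ on $\Theta_0$. Since $L$ is affine and $\Theta_0$ is convex, Step 1 bounds its minimax risk from $N\le n$ observations by $C\Lambda/(N+1)$. Taking $N=0$ gives $D^2\le C\Lambda$.

For each $N\ge0$ there is therefore an estimator $S_N$ of $L$, based on $N$ observations, such that

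$$\sup_{G\in\mathscr M}\operatorname{var}_G(S_N)\le\frac{C\Lambda}{N+1},\qquad\sup_{\theta\in\Theta_0}\|E_\theta S_N-L\|^2\le\frac{C\Lambda}{\min(N,n)+1}. \tag{A6}$$

For $N=0$ use a constant. For $1\le N\le n$ use Theorem 1(i) with $\varepsilon=1$. For $N>n$ average $S_n$ over $\lfloor N/n\rfloor$ disjoint blocks.

*Step 4: arbitrary denominators.* Fix $m\le n$, choose $I\ge0$ with $2^I\ge\max B$, and put

$$\lambda_i=2^{-i},\qquad N_i=\lfloor2^{i/2}(m+1)/8\rfloor\qquad(i=0,\ldots,I).$$

For each $i$, simulate $N_i$ observations with parameter $\theta^{\lambda_i}$ and compute $S_{N_i}$. The vector of these estimates has total variance at most $C\Lambda/(m+1)$. This uses the variance bound in (A6) at parameters that may lie outside $\Theta_0$. Let $y(\theta)$ be the mean of the vector.

Take $\theta,\theta'$ with $B\ge B'$, and choose $i$ with $2^{i-1}<B\le2^i$. Both $\theta^{\lambda_i}$ and $(\theta')^{\lambda_i}$ lie in $\Theta_0$. By (A5), their values of $L$ are at distance $\lambda_i\|L-L'\|\ge\|T-T'\|/3$. The bias bound in (A6) now gives

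$$\|T-T'\|\le3\|y-y'\|+C\{\Lambda/(m+1)\}^{1/2}.$$

The nearest-point rule therefore estimates $T$ with risk at most $C\Lambda/(m+1)$.

The number of observations from $P_\theta$ used by the simulation is a sum of independent Bernoulli variables, with mean $\sum_i\lambda_iN_i\le(m+1)/2$. By Chebyshev's inequality, it exceeds $m$ with probability at most $2/(m+1)$. In that event report zero, which adds at most $2D^2/(m+1)$ to the risk. Hence $R_m\le C\Lambda/(m+1)$, as required. □

*Proof of Theorem 3.* We show by induction that the root mean squared error of $\hat S_j$ is at most $\rho_j$; this is clear for $j=0$. Projection is nonexpansive, and the induction hypothesis gives $\|E_\theta\bar S_j-T\|\le\rho_j$. Hence

$$\|\hat S_{j+1}-T\|\le\|S^*_{j+1}-T\|+(\|\bar S_j-T\|-\rho_j)_+\le\|S^*_{j+1}-T\|+\|\bar S_j-E_\theta\bar S_j\| .$$

The root mean square of the right-hand side is at most $c_02^{-\alpha(j+1)}+2^{-1/2}\rho_j=\rho_{j+1}$.

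For any $G$, put $s_j^2=\operatorname{var}_G(\hat S_j)$. Since $\|\hat S_{j+1}-\bar S_j\|\le\rho_j$, we have $s_{j+1}\le2^{-1/2}s_j+\rho_j$. Starting from $s_0=0$ and using $q(2-q)\le1$, induction gives $s_j\le2^{1/2}\rho_j/(1-q)$. □

*Proof of Theorem 4.* Delete observation $i$, keeping the thresholds $2n\gamma^{2/3}$ and $nw(c)/2$ fixed. Denote the new weights by $v_j'$ and the new estimate by $\hat T^{(i)}$. The cap cannot decrease. If $\zeta=\infty$, the other weights are unchanged. Otherwise the original constraint is an equality, so $\sum_{j\ne i}(v_j'^2-v_j^2)\le v_i^2$. Only weights equal to $\zeta$ can increase, and therefore

$$\sum_{j\ne i}(v_j'-v_j)\le v_i^2/(2\zeta)\le v_i/2 .$$

The numerator of $\hat T_n$ thus changes by at most $3v_i/2$, and its denominator by at most $v_i$. Both estimates have norm at most one, so $\|\hat T_n-\hat T^{(i)}\|\le5v_i/\{nw(c)\}$. The first claim follows from the Efron–Stein inequality $\operatorname{var}_G(\hat T_n)\le\sum_iE\|\hat T_n-\hat T^{(i)}\|^2$ (Boucheron et al., 2013, Theorem 3.1), applied coordinatewise.

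Under $F\in\mathscr F_w(c,\gamma)$, put $Y_i=w(X_i)^2\gamma^{-2/3}$. Then $EY_i\le1$ and $E|Y_i-EY_i|^{3/2}\le2$. Almost surely, $\hat T_n=T(F_n)$ unless $\sum_iY_i>2n$. For independent centred variables, $E|\sum_i\xi_i|^{3/2}\le2\sum_iE|\xi_i|^{3/2}$ (von Bahr & Esseen, 1965). Markov's inequality therefore bounds the exceptional probability by $4n^{-1/2}$. □

## References

Ball, K. (1992). Markov chains, Riesz transforms and Lipschitz maps. *Geom. Funct. Anal.* **2**, 137–72.

Boucheron, S., Lugosi, G. & Massart, P. (2013). *Concentration Inequalities*. Oxford: Oxford University Press.

Chakraborty, A., Luo, Y. & Barber, R. F. (2026). Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701.

Ding, J., Lee, J. R. & Peres, Y. (2013). Markov type and threshold embeddings. *Geom. Funct. Anal.* **23**, 1207–29.

Eaton, M. L. (1992). A statistical diptych: admissible inferences—recurrence of symmetric Markov chains. *Ann. Statist.* **20**, 1147–79.

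Efron, B. & Morris, C. (1971). Limiting the risk of Bayes and empirical Bayes estimators. Part I: the Bayes case. *J. Am. Statist. Assoc.* **66**, 807–15.

Efron, B. & Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* **9**, 586–96.

Fan, K. (1953). Minimax theorems. *Proc. Nat. Acad. Sci.* **39**, 42–7.

Goldenshluger, A. & Faraggi, D. (2000). Nonparametric estimation of weighted proportions with application to particle size measurement. *Biometrika* **87**, 157–71.

Impagliazzo, R., Lei, R., Pitassi, T. & Sorrell, J. (2022). Reproducibility in learning. In *Proc. 54th ACM Symp. Theory of Computing*, pp. 818–31.

Ionides, E. L. (2008). Truncated importance sampling. *J. Comp. Graph. Statist.* **17**, 295–311.

Kur, G., Putterman, E. & Rakhlin, A. (2023). On the variance, admissibility, and stability of empirical risk minimization. arXiv:2305.18508.

Lyons, T. J. & Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* **157–158**, 249–71.

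Naor, A., Peres, Y., Schramm, O. & Sheffield, S. (2006). Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Math. J.* **134**, 165–97.

Schoenberg, I. J. (1938). Metric spaces and positive definite functions. *Trans. Am. Math. Soc.* **44**, 522–36.

Soloff, J. A., Barber, R. F. & Willett, R. (2024). Stability via resampling: statistical problems beyond the real line. arXiv:2405.09511.

von Bahr, B. & Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* **36**, 299–303.

Watson, G. S. (1971). Estimating functionals of particle size distributions. *Biometrika* **58**, 483–90.
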